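\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\bP}{\mathbf P}
\newcommand{\bM}{\mathbf M}
\newcommand{\bG}{\mathbf G}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}

\title{Approximating Constant-Cap Kidney Exchange\\
with Exchanges of Almost Logarithmic Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kidney exchange is APX-hard when cycles have length at most three, and it is an assignment problem when lengths are unrestricted. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we determine, up to a power of $\log\log$, how far constant length caps must be relaxed before near-optimal clearing becomes tractable.

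Fix $\ell$ and $\varepsilon>0$. Consider instances with cycle and chain caps at most $\ell$ and nonnegative arc utilities, and let $\tau$ be the maximum number of transplants under these caps. In expected polynomial time we find a packing with at least a $1-\varepsilon$ fraction of the optimal utility, whose cycles and chains have length
\[
 O_{\ell,\varepsilon}\bigl(\log\tau\,(\log\log\tau)^{21}\bigr).
\]
Conversely, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, length $\Omega(\varepsilon^{-1}\log\tau)$ is necessary for every sufficiently small $\varepsilon$, even with unit utilities, cycle cap three and no altruists.

The algorithm cuts an uncapped solution into paths and closes them through a small reserved subgraph. Rounding a multicommodity flow independently would close them only at length about $\log^2\tau$. We obtain the exponent one from a new theorem on vertex-disjoint paths. It implies that, after deleting $o(m)$ vertices, every $m$-vertex graph of bounded degree falls into parts with the following property: in a part with $s\ge\ln m$ vertices, almost all of $s/(\log s\,(\log\log m)^{O(1)})$ random pairs can be joined by disjoint paths.
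\end{abstract}
\noindent\textbf{Keywords:} kidney exchange, approximation algorithms, directed cycles, disjoint paths, expander decomposition.

\section{Introduction}

A kidney exchange selects vertex-disjoint cycles and altruist-initiated chains in a directed compatibility graph, subject to caps on their lengths. The caps cause the computational difficulty. Without them, clearing reduces to bipartite matching. With cycle cap three it is NP-hard, and even APX-hard \cite{ABS07,BMR09}.

Nguyen \cite{Nguyen26} recently gave a deterministic $O^*(4^{t+o(t)})$ algorithm for reaching $t$ transplants and for maximizing utility at exactly $t$ transplants. His analysis turns on an asymmetry: a prefix of a chain is again a chain, whereas no proper part of a cycle is an exchange. We ask whether the long cycles of a packing can nevertheless be shortened \emph{collectively}, with almost all arcs retained, and to what length. Such a procedure would let the uncapped algorithm replace an exponential search.

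For constant caps the answer is essentially logarithmic. Put
\begin{equation}
 \Lambda(x)=\ln(x+16)\,\bigl(\ln\ln(x+16)\bigr)^{21}.
\end{equation}
For every fixed $\varepsilon>0$, exchanges of length $O(\Lambda(\tau))$ recover a $1-\varepsilon$ fraction of the capped optimum in expected polynomial time (Theorem~\ref{thm:main}). For small $\varepsilon$, exchanges of length $o(\log\tau)$ do not, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem~\ref{thm:lower}).

We reserve a small set of vertices, the \emph{hub}, that lies close to every relevant vertex, and solve the uncapped problem outside it. Two difficulties remain. The first is to cut the long cycles into paths with both ends in the hub. A route from one cycle to the hub may cross other cycles, which then need routes of their own. We use alternating paths, which reconnect everything they cross, and apply them at a bounded number of increasing length scales.

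The second difficulty determines the exponent of the logarithm. To obtain cycles of length $L$ on $s$ vertices, we must join about $s/L$ prescribed pairs by disjoint paths in the hub. These paths may need $\Omega(\log s)$ vertices each. Independently sampled paths then collide unless $L=\Omega(\log^2s)$. We instead sample the paths one at a time, each in the graph left by its predecessors. The main step shows that these deletions create essentially no new sparse cuts.

\paragraph{Contributions.}
We prove (i) a $(1-\varepsilon)$-approximation for constant-cap kidney exchange with additive utilities, in which both caps are relaxed to $O_{\ell,\varepsilon}(\Lambda(\tau))$; (ii) a lower bound, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, that matches this length up to a power of $\log\log\tau$; and (iii) a linking theorem for bounded-degree graphs, which gives a vertex-disjoint counterpart of flow-expander decomposition for random pairs (Corollary~\ref{cor:random}). The constant in (i) is enormous, so the result is of asymptotic interest only.

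\paragraph{Context and organization.}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:cut} and~\ref{sec:link} resolve the two difficulties. They are independent, and each has its own parameters. Section~\ref{sec:hub} constructs the hub, and Section~\ref{sec:main} proves the upper and lower bounds.

\section{Related Work}\label{sec:related}

\paragraph{Exact and approximate clearing.}
Parameterized algorithms in the number of transplants were developed in \cite{MD22,HLSS24,TX26,Nguyen26}. They respect the caps and take exponential time in the parameter. Polynomial-time algorithms that respect the caps lose a constant factor \cite{BMR09,MD22}, for example $1.786$ for three-way exchanges via weighted set packing \cite{TW23}. Some constant loss is unavoidable unless $\mathrm P=\mathrm{NP}$ \cite{BMR09,LTWZ16}. We keep the capped optimum as the benchmark and relax the caps of the output. Short cycle decompositions \cite{CGPSSW18} also produce cycles of logarithmic length, but those cycles are undirected and only edge-disjoint.

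\paragraph{Flows and disjoint paths.}
In sufficiently strong regular expanders, $\Omega(s/\log s)$ pairs can be joined by edge-disjoint paths \cite{Frieze01}. General graphs cannot be cheaply decomposed into such expanders. Bansal, Jambulapati and Saranurak \cite{BJS26} compute flow-expander decompositions with overhead $\log^{1+o(1)}s$. Anand \cite{Anand26} improves this to $O(\log s\log\log s)$ and proves a fine-grained flow--cut gap. Both results route fractionally. Our Lemma~\ref{lem:ball} is a flow--cut statement of the same kind, using doubly logarithmically many scales as in those papers and in \cite{Seymour95}. What we add is that it remains valid after the earlier paths have been deleted.

\paragraph{Borrowed tools.}
Our size-dependent expansion condition is an edge version of the one used by Shapira and Sudakov \cite{SS15}. Lemma~\ref{lem:spread} is the standard link between return probabilities and small sparse sets; see \cite{AroraBS15}. Describing a set by a small fingerprint, in order to take a union bound, goes back at least to \cite{KW82}. We also use ball growing \cite{Awerbuch85}, Beck--Fiala rounding \cite{BF81}, shifting \cite{HM85}, and random high-girth blow-ups \cite{FV98}.

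\section{Preliminaries}\label{sec:prelim}

We use the model of \cite{Nguyen26}. An instance consists of a loopless digraph $G=(V,A)$, a set $B$ of sources called altruists, caps $\ell_p$ and $\ell_c$, and utilities $w:A\to\mathbb Q_{\ge0}$. A \emph{chain} is a path with at least one arc that starts in $B$. The length of a chain or cycle is its number of arcs, which is its number of transplants. A \emph{packing} is a set of vertex-disjoint chains and cycles. A chain is \emph{feasible} if its length is at most $\ell_p$, and a cycle is feasible if its length is at most $\ell_c$. We write $W(\cdot)$ for total arc utility and $\tau$ for the maximum number of arcs in a packing of feasible components.

With $C$ ranging over feasible chains and cycles, let
\begin{equation}
 \LP=\max\Bigl\{\sum_CW(C)x_C:\ x\ge0,\ \sum_{C\ni v}x_C\le1\ \text{ for all }v\in V\Bigr\}.
\end{equation}
This bounds the utility of every feasible packing, and it is computable in polynomial time for constant caps.

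In an undirected graph, $\partial S$ is the set of edges with exactly one end in $S$, and $N[S]$ is the closed neighborhood of $S$. Functions and matrix rows are extended to sets by summation. A \emph{Las Vegas algorithm} always returns a correct output and runs in expected polynomial time. We omit immaterial rounding of real parameters.

\begin{lemma}[Uncapped rounding]\label{lem:assign}
Let $\cC$ be a multiset of directed cycles in which each vertex occurs at most $\Delta$ times. A cycle packing of utility at least $W(\cC)/\Delta$ in their union can be found in polynomial time.
\end{lemma}
\begin{proof}
Divide the arc multiplicities by $\Delta$ and fill the diagonal to obtain a doubly stochastic matrix. It is a convex combination of permutation matrices, so a maximum-weight assignment on its support suffices.
\end{proof}

\begin{theorem}[Sparsification \cite{BSS12}]\label{thm:bss}
Given a graph on $s$ vertices, one can find in polynomial time a nonnegatively weighted subgraph with at most $4s$ edges in which every cut $\partial S$ has weight between $|\partial S|$ and $9|\partial S|$.
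\end{theorem}

\begin{theorem}[Random clustering \cite{CKR05}]\label{thm:ckr}
In a graph with nonnegative edge lengths, fix $\nu$ centers. Choose a radius uniformly from an interval of length $r$, and order the centers uniformly at random. Assign each vertex to the first center within that radius, if there is one. An edge of length $l$ has exactly one end in some cluster with probability at most $(1+\ln\nu)\,l/r$.
\end{theorem}

\section{Cutting Long Cycles at a Hub}\label{sec:cut}

Let $H$ be a set of vertices of a digraph $D$. An \emph{$H$-path} is a directed path with distinct ends in $H$ and no other vertex in $H$. Its ends are its \emph{ports}. An \emph{$H$-system} is a set of vertex-disjoint $H$-paths and cycles of $D-H$. The function $\kappa$ below will measure how much two ports obstruct each other when the paths are closed.

\begin{theorem}[Cutting]\label{thm:cut}
For all integers $\Delta,\rho\ge1$ and every $\eta\in(0,1)$ there is a constant $K$ with the following property. Let $D$ be a loopless directed multigraph on at most $n$ vertices, in which every vertex has equal in- and out-degree, at most $\Delta$. Suppose that every vertex is reachable from $H$ by a path with at most $\rho$ arcs. Let $\kappa:H\times H\to\mathbb Q_{\ge0}$ be symmetric, with total sum at most $\lambda n$, where $\lambda\ge1$.

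Given a cycle packing $\cD$ of $D-H$, one can find in polynomial time a number $L\in[\lambda,K\lambda]$ and an $H$-system such that:
\begin{enumerate}
\item every component has at most $L$ vertices, and there are at most $n/\lambda$ paths;
\item the system contains all but $2\eta n$ arcs of $\cD$;
\item the sum of $\kappa$ over ordered pairs of distinct ports is at most $\eta n/L$.
\end{enumerate}
\end{theorem}

Put $d=\Delta+1$ and $\theta=\eta/(20d^{\rho+1})$. Choose an integer $r\ge\rho$ with $(1-(2d)^{-2\rho-2})^r\le\theta$, and set
\begin{equation}
 c=3r,\qquad \alpha=\frac{\theta}{3d^{r+1}},\qquad \beta=\frac{\alpha}{20c^3}.
\end{equation}
Let $Q$ be an even integer that is sufficiently large in terms of these constants. Define
\begin{equation}
 L_0=\lceil K_0\lambda\rceil,\qquad L_{i+1}=Q^{2r+3}L_i,\qquad
 L=L_{\lceil4/\beta\rceil},\qquad \gamma=\frac{\eta L_0}{3L}.
\end{equation}
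The number $\gamma$ depends on neither $K_0$ nor $\lambda$. We choose the constant $K_0$ last, sufficiently large.

\subsection{Phases and switches}

We start with $\cD$ and maintain an $H$-system through phases $i=0,1,\ldots$ In phase $i$, a component is \emph{small} if it has at most $L_i$ vertices, \emph{large} if it has more than $L_{i+1}$, and \emph{medium} otherwise. Let $x_i$ count the vertices in medium and large components at the start of the phase.

If $x_i\le\eta n$, we delete these components and stop. Every other phase will achieve
\begin{equation}\label{eq:progress}
 x_{i+1}\le x_i-\beta n/4.
\end{equation}
If the medium components contain at least $\beta n/4$ vertices, this holds without any change. Otherwise the phase is \emph{active}, and the set $X$ of vertices in large components satisfies $|X|\ge\eta n/2$.

Call $u\in H$ \emph{heavy} if $\kappa(u,H)>\lambda/\alpha$. At most $\alpha n$ vertices are heavy. Let $P$ be the set of all ports created so far, including those of deleted paths. Phase $i$ will create at most $4\beta n/L_i$ ports, none of them heavy. Hence $|P|\le n/L_0$ throughout.

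Fix an active phase and put $h_j=Q^jL_i$. Let $\pi$ be the permutation of $V(D)$ that sends each vertex of a large component to its successor, sends the last vertex of a large path to its first vertex, and fixes all vertices outside $X$. Add loops to $D$ until all in- and out-degrees equal $d$. Every vertex receives a loop. The \emph{exchange digraph} $R$ has an arc $v\to\pi^{-1}u$ for each arc or loop $(v,u)$ of $D$. It is also $d$-regular.

Let $y_0\ldots y_q$ be a path in $R$ with distinct ends in $H\setminus X$ and no other vertex in $H$. To \emph{apply} it, replace $\pi$ by the permutation $\pi'$ with
\begin{equation}
 \pi'(y_j)=\pi(y_{j+1})\quad(j<q),\qquad \pi'(y_q)=y_0,
\end{equation}
which agrees with $\pi$ elsewhere. Vertex-disjoint paths of this kind can be applied together. Call their first vertices and the first vertices of large paths \emph{starts}, and call the corresponding last vertices \emph{stops}. Then $\pi'$ maps stops bijectively to starts and fixes every vertex of $H$ that is neither. Every vertex other than a stop is fixed or is sent along an arc of $D$. These arcs therefore form an $H$-system with one path from each start. It uses only vertices of $X$ and of the applied paths.

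We need exchange paths for which the new $H$-path is much longer than the part of the system that is destroyed. An \emph{entry path} is a path $w_0\ldots w_{p-1}a$ in $D$ with $1\le p\le\rho$, such that $w_0\in H\setminus X$, $a\in X\setminus H$, and its other vertices lie outside $H\cup X$.

\begin{definition}[Switch]
A \emph{switch of scale $j$} is a path in $R$ of the form
\[
 w_0,\ldots,w_{p-1},\ \pi^{-1}a,\pi^{-2}a,\ldots,\pi^{-e}a=v_0,\ v_1,\ldots,v_k,
\]
where $w_0\ldots w_{p-1}a$ is an entry path, $1\le e\le2h_j$, $k\le r$, and $v_k\in H\setminus X$. Only its ends may lie in $H$. Its \emph{core} is $\{w_0,\ldots,w_{p-1},v_0,\ldots,v_k\}$. Its \emph{window} is $\{\pi^ba:-e<b<h_{j+1}/2\}$. We require the window to avoid both $H$ and the core.
\end{definition}

The backward steps along $\pi$ are the arcs of $R$ that come from loops. A core has at most $c$ vertices.

Let $F_0$ consist of $P$, the heavy vertices, the vertices of medium components, and all vertices within $h_{2r+2}$ steps of a port along $\pi$, in either direction. Large paths have more than $Qh_{2r+2}$ vertices, so the last class adds at most $4n/Q$ vertices. Thus $|F_0|\le2\alpha n$.

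\begin{lemma}[Switch existence]\label{lem:switch}
If $F\supseteq F_0$ and $|F|\le3\alpha n$, one can find a switch of some scale $j\in\{0,2,\ldots,2r\}$ whose core avoids $F$ and whose ends satisfy $\kappa(w_0,v_k)\le\gamma$.
\end{lemma}

\begin{proof}
In $D$ and in $R$, at most $d^{k+1}$ vertices can reach a given vertex within $k$ steps, and at most as many can be reached from it.

\emph{Entries.} Call $a\in X$ an \emph{entry} if some entry path ending at $a$ avoids $F$. For each $v\in X$, take a shortest path from $H$ to $v$. At most $d^{\rho+1}|F|\le\eta n/4$ of these paths meet $F$. Every other one starts outside $X$, since $H\cap X\subseteq P$, and its first vertex in $X$ is an entry. So there are at least $\eta n/(4d^{\rho+1})=5\theta n$ entries.

An entry $a$ is \emph{rich} if at least $\theta L_i/2$ of the vertices $a,\pi a,\ldots,\pi^{L_i-1}a$ are entries. Divide the large components into at most $2n/L_i$ blocks of at most $L_i$ consecutive vertices. Each block has fewer than $\theta L_i/2$ entries that are not rich. Hence at least $4\theta n$ entries are rich.

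\emph{Exits.} Let $Y_k$ be the set of vertices whose distance to $H$ in $R$ exceeds $k$. The ends of an arc $(v,u)$ of $D$ have the common out-neighbor $\pi^{-1}u$ in $R$. Thus every vertex is within distance $2\rho$ of $H$ in the undirected graph underlying $R$. It follows that at least $|Y_k|/(2d)^{2\rho+1}$ arcs of $R$ have exactly one end in $Y_k$. By regularity, half of them leave $Y_k$, and their tails are not in $Y_{k+1}$. Therefore
\[
 |Y_{k+1}|\le\bigl(1-(2d)^{-2\rho-2}\bigr)|Y_k|,\qquad\text{so}\qquad |Y_r|\le\theta n.
\]
Let $\delta(v)$ be the distance from $v$ to $H\setminus F$ in $R-F$, with $\delta=\infty$ on $F$. At most $d^{r+1}|F|\le\theta n$ vertices reach $F$ within $r$ steps. Hence $\delta(v)\le r$ for all but $2\theta n$ vertices.

\emph{Choice of scale.} For $a\in X$, put
\[
 m_j(a)=\min_{1\le b\le h_j}\delta(\pi^{-b}a),\qquad
 m_j^+(a)=\min_{0\le b<h_j}\delta(\pi^ba).
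\]
Fix $1\le j\le2r+1$ and $0\le k\le r$. We claim that at most $n/Q$ vertices $a$ violate the implication
\begin{equation}\label{eq:recur}
 m_j^+(a)\le k\ \Longrightarrow\ m_{j+1}(a)\le k.
\end{equation}
Mark the vertices with $\delta\le k$. If $a$ violates \eqref{eq:recur}, the first marked vertex at or after $a$ is immediately preceded by $h_{j+1}$ unmarked vertices. At most $n/h_{j+1}$ marked vertices have this property, and each accounts for at most $h_j$ choices of $a$. This proves the claim.

For large $Q$, at most $\theta n$ vertices violate any of these implications. So some rich entry $a_0$ satisfies all of them and has $m_0(a_0)\le r$. The integers $m_0(a_0)\ge m_2(a_0)\ge\cdots\ge m_{2r+2}(a_0)$ lie in $[0,r]$. Thus $m_j(a_0)=m_{j+2}(a_0)=:k$ for some even $j\le2r$, and \eqref{eq:recur} gives $m_{j+1}^+(a_0)\ge k$.

Consequently $\delta\ge k$ on $I=\{\pi^ba_0:-h_j\le b<h_{j+1}\}$, with equality at some $v_0\in I$ before $a_0$. The set $I$ avoids $H$ because $a_0\notin F_0$. Let $v_0\ldots v_k$ be a shortest path to $H$ in $R-F$. The vertices $v_1,\ldots,v_k$ have $\delta<k$, so they avoid $I$.

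\emph{Choice of entry.} For each entry among $a_0,\ldots,\pi^{L_i-1}a_0$, fix an entry path avoiding $F$. Reject the entry if its path meets $\{v_1,\ldots,v_k\}$ or starts at a vertex $u$ with $\kappa(u,v_k)>\gamma$. Since $v_k$ is not heavy, at most $d^{\rho+1}(r+\lambda/(\alpha\gamma))$ entries are rejected. This is less than $\theta L_i/2$ for large $K_0$, so some entry $a$ remains. We have $a=\pi^ev_0$ with $e\le h_j+L_i\le2h_j$, and the resulting window lies in $I\setminus\{v_0\}$. This is the required switch.
\end{proof}

\subsection{Progress in an active phase}

\begin{proof}[Proof of Theorem~\ref{thm:cut}]
In an active phase, start with $F=F_0$ and apply Lemma~\ref{lem:switch} repeatedly, adding each core to $F$. This gives at least $\alpha n/c$ switches with disjoint cores. Keep at least $\alpha n/c^2$ of them that have a common scale $j$, and put $\omega=h_{j+1}/2$.

A window consists of fewer than $2\omega$ vertices immediately following its vertex $v_0$, and the vertices $v_0$ are distinct. So a vertex lies in at most $2\omega$ windows, and a window meets at most $2\omega$ cores and $4\omega$ windows. Say that two switches \emph{conflict} if the core or window of one meets the core or window of the other. A switch conflicts with at most $5c\omega$ switches, counting itself.

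Let $N=\lceil\beta n/\omega\rceil$. Since $n>L_{i+1}\ge Q\omega$, we have $N\le2\beta n/\omega$. Select $N$ switches greedily, adding their ends to $P$ as we go. Each must conflict with no earlier choice, and each of its ends $u$ must satisfy $\kappa(u,P)\le\gamma$ for the current $P$. Conflicts exclude at most $10c\beta n$ switches. The second condition excludes at most $|P|\lambda/(\alpha\gamma)\le\beta n$. Together these are fewer than $\alpha n/c^2$, so the selection succeeds. It creates $2N\le4\beta n/L_i$ ports, none heavy, as promised.

Apply the selected switches and delete the small components that meet their cores. Medium components are untouched, so the result is an $H$-system. The new path starting at a switch's vertex $w_0$ follows its entry path and then $a,\pi a,\ldots,\pi^{\omega-1}a$, because no selected switch uses these $\omega$ vertices.

The $N$ new paths are disjoint. At least half of them therefore have at most $2n/N\le2\omega/\beta\le L_{i+1}$ vertices, and each contains $\omega$ vertices of $X$. Since $\omega\ge4c$,
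\[
 x_{i+1}\le|X|+cN-\omega N/2\le x_i-\beta n/4.
\]
This is \eqref{eq:progress}. The process stops after at most $4/\beta$ such phases, which proves the first assertion.

Each switch changes at most $c+2h_j$ old arcs and deletes small components with at most $cL_i$ arcs in total. It thus loses at most $3ch_j=6c\omega/Q$ arcs. A phase loses at most $12c\beta n/Q$ arcs, and all phases together lose at most $48cn/Q\le\eta n$. The final deletion loses at most another $\eta n$.

Finally, each switch adds at most $6\gamma$ to the sum of $\kappa$ over ordered pairs of distinct vertices of $P$. This sum is therefore at most $3\gamma|P|\le\eta n/L$.
\end{proof}

\section{Disjoint Paths at Almost Logarithmic Cost}\label{sec:link}

Let $J$ be an undirected graph with $s$ vertices and maximum degree at most $d$. Let $g$ be an integer with
\begin{equation}\label{eq:g}
 \ln\ln s\le g\le2\ln s.
\end{equation}
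In this section $d$ is fixed, $g$ is sufficiently large in terms of $d$, and hidden constants depend only on $d$. Put
\begin{equation}
 \sigma=\ln s,\quad k=2g^6,\quad \beta=g^{-8},\quad
 r=g^{10}\sigma,\quad T=g^{12}\sigma,\quad \lambda=g^{21}\sigma.
\end{equation}
A nonempty set $S\subseteq V(J)$ is \emph{thin} if
\begin{equation}
 |\partial S|<\frac{|S|\ln(s/|S|)}{g^2\sigma}.
\end{equation}

The lazy random walk crosses each incident edge with probability $1/(2d)$ and otherwise stays in place. Its matrix $\bP$ is symmetric, with eigenvalues in $[0,1]$. Unless stated otherwise, a \emph{walk} has $k$ lazy steps. Let $\mathbf N$ be the adjacency matrix plus the identity, and define
\begin{equation}\label{eq:kernel}
 \bM=\bP^k,\qquad \bG=\sum_{j=0}^k\bP^j,\qquad
 \kappa=\bG\mathbf N\bG+\lambda\bM^2.
\end{equation}
The rows and columns of $\bG$ sum to $k+1$, and the random walk from $v$ meets a set $U$ with probability at most $\bG(v,U)$. The matrix $\kappa$ is symmetric, with total sum at most $2\lambda s$.

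A list of $N$ vertex pairs has $2N$ \emph{terminals}. We distinguish terminals by their positions in the list, so several may be the same vertex. Let $\Sigma$ be the sum of $\kappa$ over ordered pairs of distinct terminals.

\begin{theorem}[Linking]\label{thm:link}
Given $N\le s/\lambda$ pairs with $\Sigma\le s/\lambda$, a Las Vegas algorithm returns either a thin set or paths joining all but
\[
 16\Sigma+O\bigl(s/(\lambda\sqrt g)\bigr)
\]
of the pairs. The paths have at most $\lambda$ vertices each, they are vertex-disjoint, and no edge joins two of them.
\end{theorem}

\subsection{Cuts after deletion}

\begin{lemma}[Spreading]\label{lem:spread}
Either every entry of $\bM$ is at most $\sigma^{-40}$, or a thin set can be found in polynomial time.
\end{lemma}

\begin{proof}
If some entry is larger, Cauchy--Schwarz gives a vertex $v$ with $\|\bP^{k/2}e_v\|_2^2>\sigma^{-40}$. Since $\ln\sigma\le g$, one of the distributions $p=\bP^je_v$ with $j<k/2$ satisfies $\|\bP p\|_2^2\ge(1-40g^{-5})\|p\|_2^2$. It also satisfies $\|p\|_2^2>\sigma^{-40}$. Using $\bP^2\preceq\bP$, we obtain
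\[
 \sum_{uv\in E(J)}(p(u)-p(v))^2=2d\,\langle p,p-\bP p\rangle=O(g^{-5})\|p\|_2^2.
\]
Let $f=\max\{p-\sigma^{-40}/4,0\}$. Then $\|f\|_2^2\ge\|p\|_2^2/2$, and $f$ is supported on at most $4\sigma^{40}\le\sqrt s$ vertices. Cauchy--Schwarz gives $\sum_{uv\in E(J)}|f(u)^2-f(v)^2|=O(g^{-5/2})\|f\|_2^2$. Hence some nonempty set $S=\{f^2>t\}$, with $t\ge0$, has $|\partial S|=O(g^{-5/2})|S|<|S|/(2g^2)$. This set is thin.
\end{proof}

Assume from now on that the entries of $\bM$ are at most $\sigma^{-40}$. Put $q=\sigma^{-35}$. For a \emph{fingerprint} $R\subseteq V(J)$, define
\begin{equation}
 X_R=\{v:\bM(v,R)\ge0.7q\},\qquad
 f_R(x)=\sum_{uv\in\partial X_R}\bigl(\bG(u,x)+\bG(v,x)\bigr).
\end{equation}
The function $f_R$ measures proximity to the cut $\partial X_R$. It satisfies $0\le f_R\le d(k+1)$ and $\|f_R\|_1=2(k+1)|\partial X_R|$.

\begin{definition}[Safe set]
A vertex set $U=U_0\cup U_1$ is \emph{safe} if $|U|\le\beta s$, $|U_0|\le s/r$, and
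\begin{equation}\label{eq:safe}
 f_R(U_1)\le2\beta\|f_R\|_1+\sigma^{22}|R|\qquad\text{for every }R\subseteq V(J).
\end{equation}
\end{definition}

A safe set may be far larger than a balanced cut of $J$. The next lemma shows that sparse cuts of $J-U$ nevertheless come from sparse cuts of $J$. All walks and all boundaries $\partial$ are taken in $J$.

\begin{lemma}[Cut transfer]\label{lem:transfer}
Let $U$ be safe, and let $S_1,\ldots,S_\nu$ be disjoint subsets of $V(J)\setminus U$. Let $Z$ be the set of vertices that lie in some $S_i$ and have a neighbor outside $S_i\cup U$. A Las Vegas algorithm finds disjoint sets $X_1,\ldots,X_\nu$ such that
\begin{equation}
 \sum_i|\partial X_i|=O\bigl(k(|Z|+s/r)\bigr),\qquad
 \sum_i|S_i\setminus X_i|=O\bigl(k(|Z|+|U|)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Form $R_i$ by sampling each vertex of $S_i$ independently with probability $q$. The variable $\bM(v,R_i)$ has mean $q\bM(v,S_i)\le q$ and is a sum of independent terms in $[0,\sigma^{-40}]$. By Chernoff's bound, it deviates from its mean by more than $q/10$ with probability $e^{-\Omega(\sigma^5)}$. Also $|R_i|\le2q|S_i|$ with probability at least $1/2$. Resample until the size bound holds and no vertex $v$ has such a deviation. Then $X_i=X_{R_i}$ satisfies
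\[
 \{v:\bM(v,S_i)\ge0.8\}\subseteq X_i\subseteq\{v:\bM(v,S_i)\ge0.6\}.
\]
In particular, the sets $X_i$ are disjoint.

A walk of any length with exactly one end in $S_i$ meets $U\cup Z$. Thus every $v\in S_i\setminus X_i$ has $\bG(v,U\cup Z)\ge0.2$. Summing over these vertices proves the second bound.

Now let $uv\in\partial X_i$, with $u\in X_i$. Take independent random walks from $u$ and $v$. With probability at least $0.6\cdot0.2>0.1$, the first ends in $S_i$ and the second does not. Joined by $uv$, they then form a walk that meets $U\cup Z$. Summing over $\partial X_i$ gives
\[
 0.1\,|\partial X_i|\le f_{R_i}(U_1)+f_{R_i}(U_0\cup Z).
\]
By \eqref{eq:safe} and $4\beta(k+1)\le0.05$, the first term on the right is at most $0.05\,|\partial X_i|+2\sigma^{-13}|S_i|$. An edge belongs to at most two of the cuts $\partial X_i$, so $\sum_if_{R_i}\le2d(k+1)$. Therefore
\[
 0.05\sum_i|\partial X_i|\le2\sigma^{-13}s+2d(k+1)(|U_0|+|Z|).
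\]
The first bound follows because $r=O(\sigma^{11})$ by \eqref{eq:g}.
\end{proof}

\begin{lemma}[A large ball]\label{lem:ball}
Let $U$ be safe, and let $y:V(J)\to\mathbb Q_{\ge0}$ have total weight at most $2s$. A Las Vegas algorithm finds either a thin set or a set $Y$ containing all but $O(s/g)$ vertices, such that any $u,v\in Y$ are joined by a path in $J-U$ of $y$-weight at most $T$.
\end{lemma}

\begin{proof}
Give each edge $uv$ of $J-U$ length $y(u)+y(v)$. The total length is at most $2ds$. We maintain a set of centers, initially $V(J)\setminus U$. After $j$ rounds, a vertex is \emph{covered} if its distance in $J-U$ from some center is at most $jr$.

Suppose that $\nu\ge2$ centers remain after $j$ rounds. Apply Theorem~\ref{thm:ckr} with the interval $[jr,(j+1)r]$. The clusters $S_1,\ldots,S_\nu$ contain all covered vertices. Repeat the sampling until the set $Z$ of Lemma~\ref{lem:transfer} has size $O(s\ln\nu/r)$. That lemma gives disjoint sets $X_i$ with
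\[
 \sum_i|\partial X_i|=O\Bigl(\frac{s\ln\nu}{g^4\sigma}\Bigr),\qquad
 \sum_i|S_i\setminus X_i|=O(s/g^2).
\]
If some $X_i$ is thin, return it. Otherwise every $X_i$ of size less than $s/\sqrt\nu$ has $|\partial X_i|\ge|X_i|\ln\nu/(2g^2\sigma)$. These sets have total size $O(s/g^2)$, and hence so do the corresponding clusters $S_i$. Drop their centers. At most $\sqrt\nu$ centers remain, and only $O(s/g^2)$ vertices cease to be covered.

After $O(\ln\ln s)=O(g)$ rounds, at most one center remains and all but $O(s/g)$ vertices are covered. Let $Y$ be the covered set. Distinct vertices of $Y$ are joined by a path of length $O(gr)\le T$, and its $y$-weight is at most its length. This also gives $y(u)\le T$ for $u\in Y$, which settles the case $u=v$.
\end{proof}

\subsection{Sequential routing}

\begin{proof}[Proof of Theorem~\ref{thm:link}]
First apply Lemma~\ref{lem:spread}. Define the \emph{damage} of a walk $x_0\ldots x_k$ from a terminal $a$ to be
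\[
 \sum_{j=0}^k\ \sum_{a'\ne a}\bG\bigl(a',N[x_j]\bigr),
\]
where $a'$ ranges over terminals. Its expectation for the random walk is at most $\sum_{a'\ne a}\kappa(a,a')$. Call a walk \emph{harmless} if its damage is at most four times this last sum. The random walk is harmless with probability at least $3/4$.

\emph{The process.} Start with $U_0=U_1=\varnothing$, and write $U=U_0\cup U_1$. A \emph{candidate} consists of a pair that is not yet joined, a harmless walk from each of its terminals, and a \emph{middle path} with at most $T$ vertices between the ends of these walks. The walks and the middle path must avoid $U$.

We look for a distribution on candidates under which each vertex lies on the middle path with probability at most $T/s$. The possible ends of harmless walks are computable by dynamic programming. The search is then a linear program of polynomial size, with one flow in a $T$-layer copy of $J-U$ for each pair.

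If such a distribution exists, sample a candidate and join its pair by a path inside the union of its three pieces. Add the closed neighborhoods of the two walks to $U_0$, add that of the middle path to $U_1$, and repeat. The resulting paths are disjoint and pairwise nonadjacent, and each has at most $T+2k\le\lambda$ vertices.

When the process stops, linear programming duality provides $y_0\ge0$ of total weight $s$ such that every candidate's middle path has $y_0$-weight greater than $T$. If there is no candidate, take $y_0\equiv1$.

\emph{The final set is safe with high probability.} There are at most $s/\lambda$ steps. Hence $|U|=O(sT/\lambda)\le\beta s$ and $|U_0|=O(sk/\lambda)\le s/r$.

Fix a nonempty fingerprint $R$. Let $\xi_j$ be the sum of $f_R$ over the closed neighborhood of the $j$th middle path, with $\xi_j=0$ after the process stops. By \eqref{eq:g}, $0\le\xi_j=O(kT)\le\sigma^{20}$. Conditional on the past, $\xi_j$ has mean at most $(d+1)T\|f_R\|_1/s$. These bounds sum to at most $\beta\|f_R\|_1$. Applying $e^x\le1+2x$ for $x\in[0,1]$ at each step gives
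\[
 \mathbb E\exp\Bigl(\sigma^{-20}\sum_j\xi_j\Bigr)\le\exp\bigl(2\sigma^{-20}\beta\|f_R\|_1\bigr).
\]
Thus \eqref{eq:safe} fails for $R$ with probability at most $e^{-\sigma^2|R|}$. There are at most $e^{\sigma t}$ fingerprints of size $t$, and $f_\varnothing=0$. By a union bound, $U$ is safe with probability $1-o(1)$.

The same bound on conditional probabilities shows that each vertex belongs to $U_1$ with probability at most $\beta$. The sum $\sum_a\bG(a,U_1)$ over all terminals therefore has expectation $O(s/(\lambda g^2))$. With probability at least $1/2$, the set $U$ is safe and this sum is at most $s/(\lambda g)$. Assume that both hold.

\emph{Few pairs remain.} Apply Lemma~\ref{lem:ball} with $y=y_0+1$. Unless it returns a thin set, it gives a set $Y$ whose complement $\overline Y$ has size $O(s/g)$.

Suppose that a terminal $a$ has $\bG(a,U)\le1/4$ and $\bM(a,\overline Y)\le1/4$. With positive probability, its random walk is harmless, avoids $U$, and ends in $Y$. If both terminals of a remaining pair had this property, there would be a candidate whose middle path has $y$-weight at most $T$. This contradicts the choice of $y_0$. So each remaining pair has a terminal violating one of the two inequalities.

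The walks used have total damage at most $4\Sigma$. Hence the sum of $\bG(a,U)$ over terminals of remaining pairs is at most $4\Sigma+s/(\lambda g)$. At most $16\Sigma+4s/(\lambda g)$ of these terminals violate the first inequality.

For the second, let $\mu=\sum_a\bM(a,\cdot)$, summed over all terminals. By \eqref{eq:kernel} and $\lambda=O(\sigma^{22})$,
\[
 \|\mu\|_2^2\le\Sigma/\lambda+2N\sigma^{-40}=O(s/\lambda^2).
\]
The number of terminals violating the second inequality is at most
\[
 4\mu(\overline Y)\le4|\overline Y|^{1/2}\|\mu\|_2=O\bigl(s/(\lambda\sqrt g)\bigr).
\]

An attempt takes expected polynomial time whether or not $U$ is safe, since safety enters only the size estimates. Either kind of output can be checked. We repeat until an attempt succeeds.
\end{proof}

\subsection{Removing thin sets}

Consider a graph with at most $m$ vertices, where $m$ is large, and put $g=\lceil\ln\ln m\rceil$. We maintain disjoint \emph{parts}, beginning with the whole vertex set. A part is \emph{big} if it has at least $\ln m$ vertices. The graph induced on a big part satisfies \eqref{eq:g}.

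A \emph{split} takes a big part $P$ and a thin set $S$ of its induced graph. It deletes the vertices of $S$ that have a neighbor in $P\setminus S$. It then replaces $P$ by $P\setminus S$ and, if nonempty, the remainder of $S$.

\begin{lemma}[Cost of splitting]\label{lem:split}
Any sequence of splits has length at most $m$, deletes at most $2m/g$ vertices, and leaves no edge between distinct parts.
\end{lemma}

\begin{proof}
A split decreases $\sum_P(|P|-1)$, and the new parts are nonadjacent by construction. To pay for the at most $|\partial S|$ deletions, charge each vertex of $S$ the amount $g^{-2}(1-\ln|S|/\ln|P|)$. The last charge to a vertex is at most $g^{-2}$. Each earlier charge has $|S|\ge\ln m$ and is at most $g^{-2}(\ln\ln|P|-\ln\ln|S|)$. These earlier charges telescope to at most $1/g$.
\end{proof}

\begin{corollary}[Disjoint paths for random pairs]\label{cor:random}
Fix $d$ and let $m\to\infty$. From every $m$-vertex graph of maximum degree at most $d$, one can delete $o(m)$ vertices and divide the rest into pairwise nonadjacent parts as follows. In a part with $s\ge\ln m$ vertices, draw $N\le s/(\ln s\,(\ln\ln m)^{22})$ pairs independently and uniformly. In expectation, $(1-o(1))N$ of them can be joined by vertex-disjoint paths within the part.
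\end{corollary}

\begin{proof}
Split until no big part has a thin set. In a big part, draw $N'=\lfloor s/(\lambda g^{1/4})\rfloor\ge N$ pairs. Then $\mathbb E\Sigma\le8\lambda N'^2/s=o(N')$, so $\Sigma\le s/\lambda$ with probability $1-o(1)$. Theorem~\ref{thm:link} joins $(1-o(1))N'$ pairs in expectation. Now take a uniformly random sublist of $N$ pairs.
\end{proof}

Most pairs in a bounded-degree graph on $s$ vertices are at distance $\Omega(\log s)$. The number of pairs in the corollary is therefore optimal up to the power of $\log\log m$.

\section{Rounding with a Hub}\label{sec:hub}

We now combine cutting and linking for families of bounded overlap.

\begin{proposition}[Bounded-overlap rounding]\label{prop:round}
Fix $\ell$, $\Delta$ and $\eta\in(0,1)$. Let $\cC$ be a multiset of $m$ directed cycles of length at most $\ell$, with each vertex in at most $\Delta$ cycles and all arc utilities in $[0,1]$. A Las Vegas algorithm finds a cycle packing in the union of $\cC$ with utility at least $W(\cC)/\Delta-\eta m$ and cycle lengths $O_{\ell,\Delta,\eta}(\Lambda(m))$.
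\end{proposition}

The hub must be small, close to every vertex, and no easier to cut, up to a constant factor, than the graph around it.

\begin{lemma}[Hub construction]\label{lem:hub}
For each $\xi\in(0,1)$ there is an integer $C=C(\ell,\Delta,\xi)$ such that the following can be done in polynomial time. Discard at most $\xi m$ cycles and partition the others into \emph{islands} and \emph{cells}, each with at most $C$ cycles. In each cell $z$, choose a nonempty family of \emph{hub cycles}, with vertex set $H_z$, so that:
\begin{enumerate}
\item an island shares no vertex with another island or with a cell;
\item the union of the cycles in a cell is strongly connected, as is the union of its hub cycles;
\item at most $\xi m$ cycles meet $H=\bigcup_zH_z$;
\item every set $S$ of cells satisfies $|\partial_{J^+}S|\le C|\partial_JS|$. Here $J^+$ joins cells that share a vertex, and $J$ joins cells $z,z'$ with $H_z\cap H_{z'}\ne\varnothing$.
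\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Gamma$ be the intersection graph of $\cC$. Its degrees are at most $\ell\Delta$. Choose an integer $a\ge1$ with $M=(1+\xi)^a\ge25a\ell\Delta/\xi$.

Suppose that a ball of radius $a$ in the current graph has fewer than $M$ nodes. Among the concentric balls $B_j$, some $j<a$ has $|B_{j+1}|<(1+\xi)|B_j|$. Make $B_j$ an island, discard $B_{j+1}\setminus B_j$, and remove both from $\Gamma$. Repeating this discards at most $\xi m$ cycles and ensures property 1.

In the remaining graph, choose a maximal set of centers at pairwise distance greater than $2a$. Their radius-$a$ balls are disjoint, so there are at most $m/M$ centers. The cells are the trees of a breadth-first forest rooted at the centers. These trees have depth at most $2a$. Thus cells have bounded size, and the degrees of $J^+$ are at most a constant $d^+$.

Apply Theorem~\ref{thm:bss} to $J^+$. For each selected edge $zz'$, choose intersecting cycles in $z$ and $z'$. Declare the nodes on their tree paths to the two centers to be hub cycles. All centers are also hub cycles. A union of directed cycles with connected intersection graph is strongly connected, which gives property 2. There are at most $(1+8(2a+1))m/M\le25am/M$ hub cycles, which gives property 3.

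Every selected edge belongs to $J$. The singleton cuts show that its weight in the sparsifier is at most $9d^+$. Hence $|\partial_{J^+}S|\le9d^+|\partial_JS|$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
Lemma~\ref{lem:assign} suffices if $m$ is bounded, so assume that $m$ is sufficiently large. Apply Lemma~\ref{lem:hub} with $\xi=\eta/(3\ell+19)$, and round each island by Lemma~\ref{lem:assign}. Put $g=\lceil\ln\ln m\rceil$ and maintain parts of $J$ as in Lemma~\ref{lem:split}.

A cell is \emph{interior} if it and all its neighbors in $J^+$ belong to the same part. Every edge of $J$ leaving a part ends at a deleted cell. Lemma~\ref{lem:split} and property 4 therefore give $\sum_P|\partial_{J^+}P|=O(m/g)$. At all times, the cells that are not interior contain $O(m/g)\le\xi m$ cycles.

For a part $P$ with $s$ cells, let $D_P$ be the multigraph union of the cycles in its interior cells. It has at most $n_P=\ell Cs$ vertices. Apply Lemma~\ref{lem:assign} to those of its cycles from $\cC$ that avoid $H$, obtaining a packing $\cD_P$. If $P$ is not big, the cycles of $\cD_P$ have length $O(\ln m)$, and we keep them.

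Suppose that $P$ is big. Take $\lambda$ and $\kappa$ from Section~\ref{sec:link} for the graph $J[P]$. For each $u\in H\cap V(D_P)$, fix a cell $z(u)$ with $u\in H_{z(u)}$. Since $u$ lies in an interior cell, $z(u)\in P$. The function $(u,v)\mapsto\kappa(z(u),z(v))$ has total sum at most $\lambda'n_P$, where $\lambda'=2\ell C\lambda$.

Apply Theorem~\ref{thm:cut} to $D_P$ and $\cD_P$ with this function, the hub $H\cap V(D_P)$, radius $\rho=\ell C$, and accuracy $\xi/(\ell C)$. The distance hypothesis holds by property 2. We lose at most $2\xi s$ arcs and obtain components with at most $L$ vertices, where $\lambda\le L=O(\lambda)$.

For each resulting $H$-path from $u$ to $v$, list the pair $(z(u),z(v))$. There are at most $s/\lambda$ pairs, and $\Sigma\le\xi s/L\le s/\lambda$. Apply Theorem~\ref{thm:link} to $J[P]$. If it returns a thin set, split $P$ and process the parts afresh. This happens at most $m$ times.

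Otherwise, delete the $H$-paths whose pairs were not joined. They contain at most
\[
 L\Bigl(16\Sigma+O\bigl(s/(\lambda\sqrt g)\bigr)\Bigr)\le17\xi s
\]
arcs. For every other $H$-path, from $u$ to $v$, the hub cycles in the cells of its linking path have a strongly connected union. This union contains a directed path from $v$ to $u$ with $O(\lambda)$ vertices, all in $H$. It closes the $H$-path into a cycle of length $O(\lambda)=O(\Lambda(m))$.

Linking paths are disjoint and nonadjacent in $J$, both within a part and across parts. Their hub vertex sets are therefore disjoint. The graphs $D_P$ are also pairwise vertex-disjoint, and all of these subgraphs avoid the islands. So the resulting cycles form a packing.

At most $3\xi m$ cycles were excluded before Lemma~\ref{lem:assign} was applied, and at most $19\xi m$ arcs were lost afterwards. The utility is at least $W(\cC)/\Delta-(3\ell+19)\xi m$.
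\end{proof}

\section{Main Result}\label{sec:main}

It remains to reduce an arbitrary fractional solution to families with bounded overlap and comparable utilities.

\begin{theorem}[Clearing with almost logarithmic exchanges]\label{thm:main}
For every integer $\ell\ge2$ and every $\varepsilon\in(0,1)$ there are a constant $K$ and a Las Vegas algorithm with the following property. Given a kidney exchange instance with $\ell_p,\ell_c\le\ell$ and nonnegative arc utilities, it returns a packing of utility at least $(1-\varepsilon)\LP$ whose cycles and chains have length at most $K\Lambda(\tau)$.
\end{theorem}

\begin{proof}
Put $\delta=\varepsilon/4$, $\ell'=\ell+1$ and $\Delta=\lceil\ell'/\delta\rceil$. Compute an optimal fractional solution $x$. Close each feasible chain by an artificial arc of utility zero from its last vertex to its altruist. All components are now cycles of length at most $\ell'$.

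\emph{Bounding the overlap.} We round $(\Delta-\ell')x$ to an integer vector as in \cite{BF81}. Call a vertex \emph{crowded} if it lies in more than $\ell'$ cycles whose values are not integers. While nonintegral values exist, there are more of them than there are crowded vertices. Hence there is a nonzero direction, supported on these values, that preserves the load of every crowded vertex. Choose its sign so that utility does not decrease, and move until another value becomes an integer.

Once a vertex is not crowded, its load can increase by at most $\ell'$ in total. We therefore end with a multiset $\cC$ in which each vertex occurs at most $\Delta$ times, and
\[
 W(\cC)\ge(1-\delta)\Delta\,\LP.
\]
A feasible packing with $\tau$ arcs has at most $2\tau$ vertices and meets every feasible component. Thus $|\cC|\le2\tau\Delta$.

\emph{Bounding the utility ratio.} Discard cycles of utility zero. Let $b=\lceil\ell'\Delta/\delta\rceil$ and $q=\lceil1/\delta\rceil$. Give a cycle $C$ the level $\lfloor\log_bW(C)\rfloor$. Discard the residue class of levels modulo $q$ with least total utility, losing at most a $\delta$ fraction. The remaining levels form \emph{groups} of $q-1$ consecutive levels. Cycle utilities differ by a factor of at most $b^q$ within a group and by a factor greater than $b$ between groups.

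Next discard each cycle that meets a cycle in a higher group. A cycle meets at most $\ell'\Delta$ others, so this loses at most a fraction $\ell'\Delta/b\le\delta$. Different groups are now vertex-disjoint.

\emph{Rounding.} In each nonempty group $\mathcal G$, scale the largest cycle utility to one. Then $W(\mathcal G)\ge b^{-q}|\mathcal G|$. Proposition~\ref{prop:round}, with $\eta=\delta b^{-q}/\Delta$, gives a packing of utility at least $(1-\delta)W(\mathcal G)/\Delta$. After undoing the scaling, these packings together have utility at least
\[
 (1-\delta)^4\LP\ge(1-\varepsilon)\LP.
\]
Their cycles have length $O(\Lambda(2\tau\Delta))=O(\Lambda(\tau))$. The artificial arcs are exactly the arcs entering altruists. Deleting them leaves cycles and chains of $G$ with the same total utility.
\end{proof}

\subsection{Logarithmic length is necessary}

\begin{theorem}[Lower bound]\label{thm:lower}
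There are absolute constants $c,\varepsilon_0>0$ such that the following holds for every fixed $\varepsilon\in(0,\varepsilon_0]$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. No randomized polynomial-time algorithm, on every instance with $\ell_c=3$, $B=\varnothing$ and sufficiently large $\tau$, finds with probability at least $2/3$ a packing with at least $(1-\varepsilon)\tau$ transplants and cycle lengths at most $c\,\varepsilon^{-1}\ln\tau$.
\end{theorem}

\begin{proof}
Write $\alpha(F)$ for the independence number. There are constants $0<a<b<1$ such that it is NP-hard to distinguish $\alpha(F)\ge b\nu$ from $\alpha(F)\le a\nu$ for $\nu$-vertex graphs $F$ of maximum degree three \cite{BK99}. Put $\mu=(b-a)/4$.

\emph{Increasing the girth.} Replace each vertex of $F$ by a cloud of $\nu$ vertices. For each edge of $F$, put $k$ independent uniformly random perfect matchings between its two clouds. The probability that two adjacent clouds contain subsets of size at least $\mu\nu$ with no edge between them is at most $4^\nu(1-\mu)^{k\mu\nu}$. For a sufficiently large constant $k$, with high probability this occurs for no edge of $F$. In any independent set, the clouds contributing at least $\mu\nu$ vertices are then pairwise nonadjacent. So the independence number lies between $\nu\alpha(F)$ and $\nu\alpha(F)+\mu\nu^2$.

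Regard parallel edges as cycles of length two. A cycle of length $j\le\nu/2$ is specified by its first vertex and one of at most $(3k)^j$ sequences of matchings. When its edges are exposed in order, the last one closes the cycle with probability at most $2/\nu$. The expected number of cycles of length at most $j_0=\ln\nu/(2\ln(3k))$ is therefore $O(\nu^{3/2})$.

Delete edges from such cycles until none remains. With high probability this takes at most $\mu\nu^2$ deletions, each increasing the independence number by at most one. The resulting graph $F'$ has girth greater than $j_0$. In the two cases it satisfies $\alpha(F')\ge b\nu^2$ and $\alpha(F')\le(b-2\mu)\nu^2$, respectively.

\emph{Reducing the degree.} Replacing a vertex by a path $v'xv''$, and dividing its edges between $v'$ and $v''$, increases the independence number by exactly one and does not decrease the girth. After $O(\nu^2)$ such operations the maximum degree is at most three. Then subdivide every edge $2p$ times, which adds exactly $p$ per edge to the independence number.

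For $p\ge1$, the resulting graph $F''$ has girth greater than $pj_0$ and at most $Cp\nu^2$ vertices, where $C$ is an absolute constant. The difference $\alpha(F'')-\alpha(F')$ is known. Choose $\varepsilon_0=\mu/C$ and $p=\lfloor\varepsilon_0/\varepsilon\rfloor$. Then $\varepsilon\alpha(F'')\le\mu\nu^2$.

\emph{The exchange instance.} Create one donor--recipient pair for each edge of $F''$. For each vertex $v$, add $3-\deg(v)$ private pairs, and place a directed triangle on these pairs and the pairs of its incident edges. Two triangles meet exactly when their vertices are adjacent in $F''$.

Any other directed cycle changes triangles at distinct shared pairs. It therefore traces a closed trail in $F''$, and its length is at least the girth of $F''$. Thus packings of cycles shorter than the girth correspond to independent sets. In particular, $\tau=3\alpha(F'')$. For large $\nu$ we have $\nu\le\tau\le\nu^3$. Since $p\ge\varepsilon_0/(2\varepsilon)$, a sufficiently small absolute constant $c$ ensures $c\,\varepsilon^{-1}\ln\tau\le pj_0$.

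The supposed algorithm would thus find an independent set of size at least $\alpha(F'')-\mu\nu^2$. This distinguishes the two cases, which are separated by $2\mu\nu^2$.
\end{proof}

\section{Conclusion}

For constant caps of at least three and small fixed $\varepsilon$, the exchange length needed for efficient $(1-\varepsilon)$-optimal clearing is $\log^{1+o(1)}\tau$, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. A factor $(\log\log\tau)^{21}$ still separates our bounds. We have not optimized this exponent, and we do not know whether $O_{\ell,\varepsilon}(\log\tau)$ suffices. We also leave open whether almost logarithmic length can be achieved deterministically, or with polynomial dependence on $\ell$ and $1/\varepsilon$.

\end{document}
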